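# Policyholder default risk in Bertrand insurance markets with Value at Risk constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvency II limits the ruin probability of each insurer to 1/200. We ask whether this also limits the *default rate*, the probability that a policyholder's own insurer is ruined. We use the Bertrand model of Varga and Ágoston (2024) with $I$ companies. We apply the limit to a company's overall ruin probability, including the uncertainty of its market share. With known shares this is their constraint, and the default rate is at most 1/200.

First we let each company know only its own capital, which is a common random level plus a small error, both with full support. As the errors vanish, the default rate of every symmetric monotone equilibrium tends to $I/200$, or to the ruin probability at the net premium if that is smaller. Such an equilibrium exists. Under a parameter condition the limit holds for all monotone equilibria. With independent capitals and premiums, the default rate stays below 2.81% for every $I$.

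Next we let companies choose unobserved capital above a sufficiently high legal minimum. As the cost of capital vanishes, we find sharp lower and upper bounds on the default rate over all equilibria. Both exceed 1/200.

## 1 Introduction

The Solvency II directive sets capital so that an insurer is ruined within a year with probability at most 0.5%. The purpose of this rule is to protect policyholders. A policyholder, however, is not assigned to an insurer at random. She buys from the cheapest one, and a company can be ruined by claims only when it has sold policies.

Varga and Ágoston (2024) add the Value at Risk (VaR) constraint to a Bertrand oligopoly in which companies must accept every customer. In their main case, any premium in an interval $[P_L,P_U]$ is an equilibrium, and the companies share the market. Capital levels are common knowledge. In a pure equilibrium each company therefore knows its portfolio in advance, and policyholders receive the promised safety.

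The objective of this paper is to find out whether that safety survives uncertainty about who will win the market. The constraint then has two readings. It may limit the overall ruin probability computed when the premium is quoted, or it may be tested on the portfolio actually written. The two coincide when market shares are known. We mainly study the first reading, since Article 101(3) of the directive includes the coming year's new business in the VaR.

Several lines of work are related.

- Solvency constraints appear in the premium game of Dutang et al. (2013). Intervals of equilibrium prices under an obligation to serve go back to Dastidar (1995), and Andersson et al. (2014) select from such intervals by strategic uncertainty.
- Zheng (2001) and Burguet et al. (2012) show that auctions favour financially weak bidders under limited liability. Our companies count their losses in full, and in our symmetric short term equilibrium the *strongest* company wins.
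- The closest results are those of Embrechts et al. (2018) and Weber (2018). They show that $I$ entities, each using VaR at tail level $\beta$, can reduce their total capital to VaR at tail level $I\beta$. Their construction needs transfer contracts that divide the worst claim scenarios among the entities.

Our contribution is to show that premium competition produces the same change from $\beta$ to $I\beta$, with no contracts between the companies. Each company expects to win with probability about $1/I$, so it can use its whole ruin allowance in that event. We prove that, in monotone equilibria and under the conditions of Theorem 7, competition forces it to do so. With independent decisions the effect is only logarithmic in $1/\beta$, and we show that this bound is attained in the limit when capital is endogenous. To our knowledge these questions have not been studied.

We borrow the information structure and the uniform belief about one's rank from global games (Carlsson and van Damme, 1993; Morris and Shin, 2003). The verification of the equilibrium adapts Milgrom and Weber (1982). The analysis of mixed equilibria follows standard arguments for all-pay auctions (Baye et al., 1996).

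Section 2 gives the model and upper bounds on the default rate. Section 3 treats fixed, privately known capital, and Section 4 treats endogenous capital. Section 5 concludes.

## 2 Model

There are $I\ge2$ companies. Each customer independently suffers a loss $K$ with probability $q$. Write $m=qK$ for the net premium and $\sigma=K\sqrt{q(1-q)}$. Companies simultaneously quote premiums $P_i\ge m$ or stay out, which we write as $P_i=\infty$. Demand is $D(P)=\alpha^2/P^2$, and it is divided equally among the cheapest companies. The market share of company $i$ is $x_i$.

The technical result and the standard deviation of claims for the whole market are
$$T(P)=D(P)(P-m),\qquad s(P)=\sigma\alpha/P .$$
The function $T$ increases strictly on $[m,2m]$ and then decreases strictly to $T(\infty)=0$. We put $\hat T(P)=T(\min\{P,2m\})$.

As in Varga and Ágoston (2024), total claims are taken to be normal. Let $\Phi$ be the standard normal distribution function and $\Psi=1-\Phi$. A company with capital $C$ and share $x>0$ is ruined with probability
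$$\psi(P,C,x)=\Psi\left(\frac{C+xT(P)}{\sqrt x\,s(P)}\right),$$
and $\psi(P,C,0)=0$. For the whole market we write
$$\psi(P,C)=\psi(P,C,1)=\Psi\left(\frac{CP/\alpha+\alpha(1-m/P)}{\sigma}\right).$$
For $C\ge0$ this is strictly decreasing in $P$ and in $C$. For $C>0$ and $\gamma>0$ let
$$P_U(C;\gamma)=\min\{P\ge m:\psi(P,C)\le\gamma\}.$$
This function is continuous.

Let $\beta=0.005$, $\phi=\Phi^{-1}(1-\beta)$ and $\bar C=\phi s(m)$. When it exceeds $m$, $P_U(C;\beta)$ is the premium $P_U$ of Varga and Ágoston. It equals $m$ for $C\ge\bar C$.

A premium is *admissible* for company $i$ if, given the rivals' strategies,
$$\mathbb E\big[\psi(P_i,C_i,x_i)\mid P_i,C_i\big]\le\beta. \tag{1}$$
In equilibrium each company maximizes its expected profit $T(P_i)\mathbb E x_i-rC_i$ over its admissible choices, where $r$ is the cost of capital. This corresponds to a prohibitive penalty for violating (1).

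The *default rate* is the probability that the insurer of a randomly chosen policyholder is ruined:
$$\Delta=\mathbb E\sum_i x_i\,\psi(P_i,C_i,x_i).$$

**Proposition 1.** *Suppose that all companies satisfy (1).*

*(a) If each company knows its market share, then $\Delta\le\beta$.*

*(b) In general, $\Delta\le I\beta$.*

*(c) If the pairs $(P_i,C_i)$ are independent and $\psi(P_i,C_i,x_i)\le\bar\psi$ always holds, where $\bar\psi>\beta$, then*
$$\Delta\le B_I(\bar\psi):=I\beta-(I-1)\beta\left(\frac{\beta}{\bar\psi}\right)^{1/(I-1)}\le\beta\left(1+\ln\frac{\bar\psi}{\beta}\right).$$

*Proof.* Part (a) follows from $\sum_i x_i\le1$, and part (b) from $x_i\le1$.

For (c), draw independent uniform variables $U_i$, and let the policyholder choose the company with the lexicographically smallest pair $(P_i,U_i)$. Fix a cut $(p,u)\in[m,\infty]\times[0,1]$. Let $A_i$ be the event that $(P_i,U_i)$ is at most the cut, and let $S_i=1-\Pr(A_i)$.

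By (1), the probability that $A_i$ occurs and company $i$ is ruined is at most $\beta(1-S_i)$. If any of these events occurs, then so does the event of the chosen company. With $y=\prod_iS_i$, the inequality of arithmetic and geometric means gives
$$\Delta\le\beta\sum_i(1-S_i)+\bar\psi y\le I\beta(1-y^{1/I})+\bar\psi y .$$
The pairs have no atoms, so the cut can be chosen to give $y=(\beta/\bar\psi)^{I/(I-1)}$. This yields $B_I(\bar\psi)$. The last inequality follows from $1-e^{-t}\le t$. ∎

**Remark 2.** We may always take $\bar\psi=1/2$. Under independence the default rate is therefore below 2.81% for any number of companies. This covers every mixed equilibrium with commonly known capital levels.

Let $Y_i$ be the lowest premium among the rivals of company $i$. Under the beliefs of that company put
$$W_i^+(P)=\Pr(Y_i>P),\qquad W_i^-(P)=\Pr(Y_i\ge P).$$
These are the probabilities of selling alone and of selling at all. An *atom* of a company is a finite premium that it quotes with positive probability. There are at most countably many atoms. We use two facts repeatedly.

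- An admissible $P$ satisfies $W_i^+(P)\psi(P,C_i)\le\beta$. If $P$ is not a rival's atom, this condition is also sufficient.
- If $P>m$ and $W_i^-(P)\psi(P,C_i)<\beta$, the company can *undercut* $P$. That is, non-atoms just below $P$ are admissible, and their expected technical result tends to $T(P)W_i^-(P)$.

## 3 Short term equilibrium with privately known capital

In this section capital is fixed, so companies maximize their expected technical result. Company $i$ observes only
$$C_i=\theta+\varepsilon\xi_i .$$
The common level $\theta$ has a positive bounded density $g$ on $\mathbb R$, with a bounded continuous derivative. The errors $\xi_i$ are independent of each other and of $\theta$. They have a common positive log-concave density $f$ on $\mathbb R$, with distribution function $F$. Normal distributions are an example, and $g$ may be concentrated as closely as we like around a given capital level.

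A company with $C_i\le0$ cannot operate. A strategy is a function $b_i:(0,\infty)\to[m,\infty]$, and in equilibrium $b_i(c)$ is optimal for every $c>0$. An equilibrium is *monotone* if every $b_i$ is nonincreasing.

Write $\Pr_c$ and $W_i^\pm(P\mid c)$ for the beliefs of a company with capital $c$. These are continuous in $c$, and they give positive probability to every nonempty open set of rival capitals. Define
$$H(y\mid c)=\Pr\nolimits_c\Big(\max_{j\ne i}C_j\le y\Big),\qquad h(y\mid c)=\partial_y\ln H(y\mid c),\qquad h(c)=h(c\mid c).$$
Let $w_k(c)$ be the $\Pr_c$-probability that $k-1$ given rivals all have capital at most $c$. Put $w(c)=w_I(c)=H(c\mid c)$.

**Proposition 3.**

*(a) For thresholds $a_j\le t_j\le\infty$, the ratio*
$$\Pr\nolimits_c(C_j\le a_j\ \forall j\ne i)\,\big/\,\Pr\nolimits_c(C_j\le t_j\ \forall j\ne i)$$
*is nonincreasing in $c$. In particular, $H(y\mid c)$ is nonincreasing and $h(y\mid c)$ is nondecreasing in $c$.*

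*(b) Let $J$ be a set of $k$ companies with $i\in J$, and fix thresholds $t_l$ for $l\notin J$. Then*
$$R(c)=\Pr\nolimits_c\big(C_j\le c\ \forall j\in J\setminus\{i\},\ C_l\le t_l\ \forall l\notin J\big)\big/w_k(c)$$
*is nonincreasing.*

*(c) As $\varepsilon\to0$, we have $w_k\to1/k$ and $h\to\infty$ uniformly on compact sets. For small $\varepsilon$, the function $w_k(c)\psi(P,c)$ is strictly decreasing on $[0,\bar C]$ for all $k\le I$ and $P\ge m$.*

*Proof.* See Appendix A. ∎

From now on $\varepsilon$ is small enough for the last statement to hold. Put
$$\ell(c)=P_U\big(c;\beta/w(c)\big).$$
This is the lowest admissible premium of a company that sells exactly when it is the strongest. The function $\ell$ is continuous and nonincreasing. Where $\ell>m$, it is strictly decreasing and $w(c)\psi(\ell(c),c)=\beta$.

### 3.1 A symmetric equilibrium

Let $v(0)=T(2m)$ and $v(y)=\hat T(\ell(y))$ for $y>0$. Let $T^{-1}$ be the inverse of $T$ on $[m,2m]$. Define
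$$\tau(c)=\max_{0\le y\le c}v(y)\exp\Big(-\int_y^ch\Big),\qquad b(c)=\max\{\ell(c),\,T^{-1}(\tau(c))\}. \tag{2}$$

**Proposition 4.** *The strategy $b$ is strictly decreasing and forms a symmetric equilibrium.*

*Proof.* The function $Q(c)=\tau(c)\exp\int_0^ch$ is a running maximum, so it is nondecreasing. It is continuous, with $Q(0)=T(2m)$. Hence $b$ is continuous, $b>m$, $b(0+)\ge2m$ and $\hat T(b)=\tau$. Where $b>\ell$, we have $b\le2m$ and $\tau>v$, so $Q$ is locally constant there.

Let $c<c'$. If $\ell(c')\ge2m$, then $b=\ell$ at both points and $b(c')<b(c)$. Otherwise let $y$ attain the maximum defining $\tau(c')$.

- If $y\le c$, then $\tau(c')\le\tau(c)\exp(-\int_c^{c'}h)<\tau(c)$.
- If $c<y<c'$, then $\tau(c')<v(y)\le v(c)\le\tau(c)$.
- If $y=c'$, then $m<\ell(c')<\min\{\ell(c),2m\}$, so $\tau(c')=v(c')<v(c)\le\tau(c)$.

Thus $b$ is strictly decreasing and has no atoms. A company with capital $c$ that quotes $b(y)$ earns
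$$u(y)=T(b(y))H(y\mid c).$$
The quote $b(c)$ is admissible because $b\ge\ell$.

Consider $y<c$. If $b(c)>2m$, both factors of $u(y)$ are smaller than at $c$. If $b(c)\le2m$, the monotonicity of $Q$ and Proposition 3(a) give
$$T(b(y))\le T(b(c))\,e^{\int_y^ch},\qquad H(y\mid c)\le H(c\mid c)\,e^{-\int_y^ch}.$$
In both cases $u(y)\le u(c)$.

Consider $y>c$. If $b(t)=\ell(t)$ for some $t\in[c,y)$, then
$$H(y\mid c)\psi(b(y),c)>H(t\mid t)\psi(b(t),t)=\beta,$$
so the deviation is not admissible. Otherwise $Q$ is constant and $b\le2m$ on $[c,y]$. Then
$$T(b(y))=T(b(c))\,e^{-\int_c^yh},\qquad H(y\mid c)\le H(c\mid c)\,e^{\int_c^yh},$$
and again $u(y)\le u(c)$.

A premium of at least $b(0+)$ earns at most $u(0+)$. A premium of at most $b(\infty)$ is admissible only if all $b(y)$ with $y>c$ are admissible. In that case $b(\infty)\le 2m$, and the premium earns at most $u(\infty)\le u(c)$. ∎

### 3.2 The market is not shared

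In a monotone equilibrium put
$$a_i(P)=\sup\{c>0:b_i(c)>P\},\qquad t_i(P)=\sup\{c>0:b_i(c)\ge P\},$$
with $\sup\emptyset=0$. Up to null sets, $P_i>P$ means $C_i\le a_i(P)$, and $P_i\ge P$ means $C_i\le t_i(P)$. The premium $P$ is an atom of company $i$ exactly when $a_i(P)<t_i(P)$.

**Proposition 5.** *In every monotone equilibrium, $m<b_i<\infty$, no two companies have a common atom, and $b_i\ge\ell$.*

*Proof.* A sufficiently high premium is admissible, because $\psi(P,c,x)\le\Psi(c/s(P))$. It sells when no rival operates. So every company with positive capital has a positive expected technical result, which gives $m<b_i<\infty$.

Suppose that $P$ is an atom of exactly the companies in $J$, where $k=|J|\ge2$. A company in such a tie would gain by undercutting. Hence
$$W_j^-(P\mid c)\psi(P,c)\ge\beta\qquad\text{for } j\in J,\ a_j<c<t_j .$$
In particular $t_j\le\bar C$ for $j\in J$.

Choose $i\in J$ with the smallest $a_i$ and $j\in J$ with the largest $t_j$. Define $R$ as in Proposition 3(b), using the thresholds $t_l=a_l$ for $l\notin J$. It is the same function for all members of $J$. Letting capital tend to the two endpoints, we obtain
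$$
\begin{aligned}
\beta&\ge W_i^+(P\mid a_i)\psi(P,a_i)\ge R(a_i)w_k(a_i)\psi(P,a_i)\\
&>R(t_j)w_k(t_j)\psi(P,t_j)\ge W_j^-(P\mid t_j)\psi(P,t_j)\ge\beta .
\end{aligned}
$$
This is a contradiction.

Finally, let $P=b_j(c)$, and choose $i$ with the smallest threshold $a=a_i(P)$. Then $a\le c$. At any capital $c'>a$, company $i$ quotes at most $P$ and sells alone with probability at least $H(a\mid c')$. Letting $c'\downarrow a$ gives $w(a)\psi(P,a)\le\beta$. If $c\le\bar C$, Proposition 3(c) gives $P\ge\ell(c)$. If $c>\bar C$, then $\ell(c)=m$. ∎

A symmetric monotone equilibrium therefore has no atoms at all. In an asymmetric one we must also exclude an atom of a single company. We use the following equivalence, which is immediate from the formula for $\psi$:
$$\psi(P,c,\tfrac12)<\psi(P,c)\iff T(P)<\sqrt2\,c. \tag{3}$$

**Proposition 6.** *In a monotone equilibrium, suppose that $T(P)<\sqrt2\,c_0$ and $t_i(P)\ge c_0$ for all $i$. Then $P$ is not an atom of any company.*

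*Proof.* Suppose that $P$ is an atom of company $j$, and hence of no other. Fix a rival $i$, let $t=t_i(P)=a_i(P)$, and abbreviate $W^\pm=W_i^\pm(P\mid c)$. We have $W^->W^+$. By quoting $P$, company $i$ would have ruin probability
$$W^+\psi(P,c)+(W^--W^+)\psi(P,c,\tfrac12). \tag{4}$$

We claim that this quote is admissible as $c\uparrow t$. If $t=\infty$, this follows from (3) for large $c$. If $t<\infty$, then company $i$ quotes below $P$ at capitals above $t$, so $W_i^-(P\mid t)\psi(P,t)\le\beta$. By (3), expression (4) is strictly below $\beta$ at $c=t$, and hence also near $t$.

Quoting $P$ earns $T(P)(W^++W^-)/2$. By Proposition 3(a), this is at least $(1+\delta)T(P)W^+$ for some $\delta>0$ and all $c\ge c_0/2$. For $c<t$ the equilibrium quote exceeds $P$, so it earns at most $T(b_i(c))W^+$. Therefore
$$T(b_i(t-))\ge(1+\delta)T(P).$$
It follows that $P<2m$ and $b_i(t-)>P$.

This holds for every rival $i$, so no rival quotes in some interval just above $P$. Company $j$ can then raise its premium slightly. It sells in the same events, with a lower ruin probability and a higher technical result. This is a contradiction. ∎

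### 3.3 Almost complete information

We can now state the main result.

**Theorem 7.** *Fix $\theta>0$, let $\varepsilon\to0$, and take a monotone equilibrium for each $\varepsilon$. Assume that these equilibria are symmetric, or that*
$$\hat T\big(P_U(\theta;\beta)\big)<\sqrt2\,\theta. \tag{5}$$
*Then, conditionally on $\theta$, a single company serves the whole market with probability tending to one. The market premium converges in probability to $P_U(\theta;I\beta)$, and the default rate converges to*
$$\min\{I\beta,\ \psi(m,\theta)\}.$$

*Proof.* Write $P^*(c)=P_U(c;I\beta)$. By Proposition 3(c), $\ell\to P^*$ locally uniformly on $(0,\infty)$. Proposition 5 excludes ties and gives the required lower bound on the market premium. It remains to prove the upper bound.

It is enough to do so along a subsequence of any given sequence $\varepsilon\to0$. By Helly's theorem we may assume that each $b_i$ converges pointwise to a nonincreasing function $b_i^0$ with values in $[m,\infty]$.

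Choose $c\in(0,\theta)$ such that every $b_i^0$ is continuous at $c$ and, along the sequence, $b_i(c)$ is never an atom of a rival of $i$. By Proposition 5, this excludes only countably many $c$. In the asymmetric case take $c$ so close to $\theta$ that (5) holds at $c$. We claim that
$$P_0:=\min_ib_i^0(c)\le P^*(c).$$

Suppose that $P_0>P^*(c)$. Along a further subsequence, the same company $i$ has the highest of the quotes $b_1(c),\dots,b_I(c)$. Under $\Pr_c$ its rivals' capitals converge to $c$, so $Y_i\to P_0$ in probability.

At capital $c$, company $i$ almost surely sells nothing if some rival has more capital. So it sells with probability at most $w(c)$, which tends to $1/I$. If $b_i^0(c)>P_0$, this probability even tends to zero. In either case its expected technical result is at most
$$T(P_0)/I+o(1). \tag{6}$$
We now find a better admissible quote.

*Case 1: $P_0>P_U(c;\beta)$.* Choose $P$ strictly between these two values with $T(P)>T(P_0)/I$. This quote sells alone with probability tending to one. Its ruin probability tends to $\psi(P,c)<\beta$, and its expected technical result tends to $T(P)$. This contradicts (6).

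*Case 2: $P_0\le P_U(c;\beta)$.* Since $P_0>P^*(c)$, we have $\psi(P_0,c)<I\beta$. Choose $\kappa\in(1/I,1)$ with $\kappa\psi(P_0,c)<\beta$. Choose a quantile $P_\varepsilon$ of $Y_i$ with
$$W_i^+(P_\varepsilon\mid c)\le\kappa\le W_i^-(P_\varepsilon\mid c).$$
Then $P_\varepsilon\to P_0$.

For small $\varepsilon$, the premium $P_\varepsilon$ is not an atom. In the symmetric case this follows from Proposition 5. In the other case, (5) at $c$ lets us fix $c_0<c$ with $T(P_0)<\sqrt2\,c_0$. Every rival $j$ satisfies $\Pr_c(C_j\le t_j(P_\varepsilon))\ge\kappa$, so eventually $t_j(P_\varepsilon)\ge c_0$. Also $b_i(c)\ge P_\varepsilon$, since otherwise company $i$ would sell with probability at least $\kappa>w(c)$. Thus $t_i(P_\varepsilon)\ge c$, and Proposition 6 applies.

The quote $P_\varepsilon$ therefore wins the whole market with probability exactly $\kappa$, and otherwise sells nothing. It is admissible for small $\varepsilon$, and its expected technical result tends to $\kappa T(P_0)$. This contradicts (6) and proves the claim.

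Given $\theta$, all capitals exceed $c$ with probability tending to one. The market premium is then at most $\min_ib_i(c)\le P^*(c)+o(1)$. Letting $c\uparrow\theta$ proves the convergence of the premium. The winner's capital converges to $\theta$, so the default rate converges to $\psi(P^*(\theta),\theta)=\min\{I\beta,\psi(m,\theta)\}$. ∎

Condition (5) holds in the main case of Varga and Ágoston, where demand meets the increasing part of their minimum premium requirement curve, provided that $m<P_U\le2m$. That case means $\phi s(P_U)<2\theta$. Together with $\theta+T(P_U)=\phi s(P_U)$, it gives $T(P_U)<\theta$.

**Corollary 8.** *If $I\beta<1/2$, the bound $I\beta$ in Proposition 1(b) can be approached arbitrarily closely in equilibrium.*

*Proof.* Choose $C>0$ with $\psi(m,C)>I\beta$, and let $g$ be concentrated near $C$. Apply Theorem 7 and dominated convergence to the equilibrium of Proposition 4. ∎

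As an illustration, take the parameters of Figure 2 in Varga and Ágoston (2024): $q=0.1$, $K=100$, $\alpha=110$, capital 300 and $I=5$. Condition (5) holds.

| Information | Premium | Default rate |
|---|---|---|
| Complete (their symmetric equilibria) | from 11.57 to 14.96 | at most 0.5% |
| Almost complete, $I=5$ | 12.78 | 2.5% |
| Almost complete, $I=20$ | 10.87 | 10% |

With five companies the limiting premium lies inside the original interval. The premium alone would therefore not reveal the loss of safety. With twenty companies the default rate is well above what is possible under independence.

### 3.4 Testing the realized portfolio

We now turn to the second reading of the constraint. Drop (1), and suppose instead that a company pays a penalty $A$ whenever its realized share gives $\psi(P_i,C_i,x_i)>\beta$.

**Proposition 9.** *Let $A>I\,T(2m)$ and let $\varepsilon$ be small. In every pure equilibrium, monotone or not, $b_i(c)\ge P_U(c;\beta)$ for all $i$ and $c>0$. There is a symmetric equilibrium with $\Delta\le\beta$ whose market premium, given $\theta>0$, converges in probability to $P_U(\theta;\beta)$ as $\varepsilon\to0$.*

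*Proof.* Let $P=b_j(c)<\infty$. Let $a\le c$ be the infimum of the capitals at which some company quotes at most $P$.

Suppose that $\psi(P,a)>\beta$, so that $a<\bar C$. A company making such a quote at a capital close to $a$ sells alone, and is fined, with probability at least $w(a)-o(1)$. For small $\varepsilon$ we have $Aw>T(2m)$ on $[0,\bar C]$, so this company would do better to stay out. Hence $\psi(P,c)\le\psi(P,a)\le\beta$.

For existence, use (2) with $\ell=P_U(\cdot\,;\beta)$. The proof of Proposition 4 applies with one change. The deviations ruled out there as inadmissible now lie below $\ell(c)$, so they are fined whenever they sell and are unprofitable. Since $b\ge\ell$ and there are no ties, $\Delta\le\beta$. Finally, for $0<\delta<c$,
$$v(c)\le\tau(c)\le\max\Big\{v(c-\delta),\ T(2m)e^{-\int_{c-\delta}^ch}\Big\}.$$
As $h\to\infty$, this gives $b\to\ell$ locally uniformly. ∎

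With this test, no premium of the interval $[P_L,P_U]$ survives except the highest.

## 4 Endogenous capital

The uncertainty in Section 3 was exogenous. We now show that it also arises when companies choose their capital without observing each other.

Each company either stays out and earns zero, or chooses a premium together with a capital $C\ge C_0$. All choices are simultaneous, mixed strategies are allowed, and the constraint is (1). The legal minimum is
$$C_0=z_0s(m),\qquad\sqrt2\le z_0<\phi .$$
Every ruin probability is then at most $\psi_0=\Psi(z_0)$, and $\psi_0>\beta$.

For a company that wins the whole market with probability $W$ and otherwise sells nothing, the least admissible capital and the resulting profit are
$$\Gamma(P,W)=\min\{C\ge C_0:W\psi(P,C)\le\beta\},\qquad\pi(P,W)=T(P)W-r\Gamma(P,W).$$
Both are continuous, $\Gamma$ is nonincreasing in $P$, and $\Gamma\le\bar C$. The next statement extends the economies of scale observed by Varga and Ágoston to random market shares.

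**Proposition 10.** *Let $C\ge C_0$, and let $x$ be a random share with $\mathbb E\psi(P,C,x)\le\beta$. If $\Pr(x>0)\le W\le1$ and $0<\mathbb Ex<W$, then $\Gamma(P,W)<\lambda C$, where $\lambda=W/\mathbb Ex$.*

*Proof.* Let $a=C/s(P)\ge\sqrt2$, $z=a/x+T(P)/s(P)$ and $\eta(x)=\Psi(z)$, with $\eta(0)=0$. Then $\psi(P,C,x)\ge\eta(x)$, strictly for $0<x<1$. On $(0,1)$,
$$\eta''(x)=\Phi'(z)\,a\,x^{-3}\,(za/x-2)>0 .$$
Apply Jensen's inequality to the law of $x$ on $\{x>0\}$, divided by $W$ and completed by a mass at zero:
$$\beta\ge\mathbb E\psi(P,C,x)\ge\mathbb E\eta(x)\ge W\eta(1/\lambda)=W\psi(P,\lambda C).$$
The second inequality is strict unless $x\in\{0,1\}$ almost surely, and in that case the third is strict. Since $\lambda C>C_0$, a capital slightly below $\lambda C$ is sufficient. ∎

Taking $x\in\{0,1\}$ shows that $\pi(P,W)/W$ is strictly increasing in $W$. It is also strictly increasing in $P$ on $[m,2m]$.

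Assume that $r>0$ is so small that $\omega_0:=rC_0/T(2m)<\beta/\psi_0$. Then $\pi(2m,\omega_0)=0$, and there is a unique $P_Z\in(m,2m)$ with $\pi(P_Z,1)=0$. The equation
$$\pi(P,\omega(P))=0$$
defines a continuous function $\omega$ on $[P_Z,2m]$, which decreases strictly from $1$ to $\omega_0$. Profit is negative if $P<P_Z$, and also if $P>2m$ and $W\le\omega_0$.

**Theorem 11.** *In this game, let $r\to0$ and take any equilibrium for each $r$. Then*
$$\beta<B_2(\psi_0)\le\liminf\Delta\le\limsup\Delta\le B_I(\psi_0).$$
*For every $k\in\{2,\dots,I\}$ there are equilibria with $\Delta\to B_k(\psi_0)$. In particular, both bounds are sharp.*

*Proof.* The upper bound is Proposition 1(c). The first inequality follows from $B_2(\psi_0)=2\beta-\beta^2/\psi_0$.

Let $\Pi_i\ge0$ be the equilibrium profit of company $i$. Put $S_i(P)=\Pr(P_i>P)$, $G=\prod_iS_i$ and $W_i=W_i^+=\prod_{j\ne i}S_j$. These functions are right-continuous.

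*Ties do not occur.* By quoting non-atoms just below $P>m$, with the necessary capital, company $i$ ensures
$$\Pi_i\ge\pi(P,W_i^-(P)). \tag{7}$$
If an optimal action tied with positive probability, Proposition 10 would give $\pi(P,W_i^-(P))>\lambda\Pi_i\ge\Pi_i$. So optimal actions do not tie. They use capital $\Gamma(P,W_i(P))$ and satisfy $\Pi_i=\pi(P,W_i(P))$.

*Profits are zero.* Suppose that $\Pi_i>0$, and let $p$ be the lowest point of the support of $P_i$. Right-continuity gives $\Pi_i=\pi(p,W_i(p))$. Since $\Pr(P_i\ge p)=1$, we have $W_j^-(p)\ge W_i(p)$ for every $j$. By (7) all profits are positive, so all companies enter surely.

A quote with nonnegative profit wins with probability at least $\omega_0$. So each company is at or above the top of every rival's support with probability at least $\omega_0$. The tops are therefore finite and equal, and they form a common atom. This is impossible.

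*The distribution of the premium.* We now have $W_i\le\omega$ on $[P_Z,2m]$, with equality at the optimal quotes of company $i$. We claim that at every $P\in[P_Z,2m)$ equality holds for at least two companies.

Suppose first that $W_j(p)=\omega(p)$ for some $j$ and some $p<2m$. Then $W_j(P')<W_j(p)$ for all $P'>p$. So some rival $i$ has optimal quotes decreasing to $p$ from above, and $W_i(p)=\omega(p)$ as well.

Now let $p$ be the largest point of any support in $[P_Z,P]$, or $p=P_Z$ if there is none. Equality holds at $p$ for some company. It holds for the owner of the atom if $p$ is an atom, by continuity at any other support point, and trivially if there is no support point. By the previous paragraph, optimal quotes accumulate at $p$ from above. Hence $p=P$, and the claim follows.

For two such companies $W_iW_j\le G\le W_i$, so
$$\omega(P)^2\le G(P)\le\omega(P)\qquad(P_Z\le P<2m). \tag{8}$$

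*The default rate.* A winner at premium $P<2m$ is ruined with probability $\min\{\beta/\omega(P),\psi(P,C_0)\}$. For fixed $P\in(m,2m)$ and small $r$ we have $\omega(P)\le r\bar C/T(P)$. By (8), the market premium $P_{\min}$ tends to $m$ in probability, so $\psi(P_{\min},C_0)\to\psi_0$ in probability.

Put $\Omega=\omega(P_{\min})$ if $P_{\min}<2m$, and $\Omega=0$ otherwise. Then
$$\Delta=\mathbb E\min\{\beta/\Omega,\psi_0\}+o(1). \tag{9}$$
By (8), $\Pr(\Omega<u)\ge u^2$ for $0<u\le1$. A direct integration gives
$$\int_0^1\min\{\beta/u,\psi_0\}\,d\big(u^{k/(k-1)}\big)=B_k(\psi_0). \tag{10}$$
The integrand is nonincreasing, so (9) and (10) with $k=2$ give the lower bound.

*Existence.* Let $k$ companies use $S_i=\omega^{1/(k-1)}$ on $[P_Z,2m]$, with capital $\Gamma(P,\omega(P))$, and stay out with the remaining probability. The other companies stay out.

There are no atoms. On $[P_Z,2m]$ the first $k$ companies have $W_i=\omega$, and the others have $W_i\le\omega$. Above $2m$ all have $W_i\le\omega_0$. No company can earn a positive profit, so this is an equilibrium. Here $\Pr(\Omega<u)=u^{k/(k-1)}$ for $u>\omega_0$, and (9) and (10) give $\Delta\to B_k(\psi_0)$. ∎

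For $z_0=\sqrt2$, the limiting default rate is at least 0.96% in every equilibrium. In the symmetric equilibrium it is about 1.50% with five companies, and it approaches 1.88% as their number grows.

## 5 Conclusion

We asked whether a limit on each insurer's overall ruin probability protects the policyholders of a Bertrand market. It does when market shares are known, but it can fail by a large factor when they are not.

With almost identical, privately known capital levels, the monotone equilibria covered by Theorem 7 multiply the permitted ruin probability by the number of companies. The only cap is the risk of selling at the net premium. With independent decisions the factor is at most about 5.6. In the endogenous capital game of Section 4, every equilibrium exceeds the regulatory level once capital is cheap enough. Testing the realized portfolio with a large penalty restores safety in the short term equilibrium we construct, at the highest premium of the original interval.

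Theorem 7 does not cover non-monotone equilibria, or asymmetric ones when (5) fails. Theorem 11 needs a high minimum capital. We have also kept the assumptions that customers ignore default risk and all buy from the cheapest company. How much of the effect remains with loyal customers or with several lines of business is a question for further research.

## Appendix A

Proof of Proposition 3. Let $\rho$ be positive and log-concave, and let $\nu$ be positive. The densities in $\theta$ proportional to $\nu(\theta)\rho((c-\theta)/\varepsilon)$ increase with $c$ in the likelihood ratio order. So the mean of a nonincreasing function $\chi(\theta)$ is nonincreasing in $c$. Recall also that $F$ is log-concave because $f$ is.

For (a), take
$$\rho=f,\qquad\nu(\theta)=g(\theta)\prod_{j\ne i}F\Big(\frac{t_j-\theta}{\varepsilon}\Big),\qquad\chi(\theta)=\prod_{j\ne i}\frac{F((a_j-\theta)/\varepsilon)}{F((t_j-\theta)/\varepsilon)}.$$
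The function $\chi$ is nonincreasing by the log-concavity of $F$. Taking $t_j=\infty$ gives the statement about $H$. Taking $a_j=y$, $t_j=y+\delta$ and letting $\delta\downarrow0$ gives the statement about $h$.

For (b), take $\rho=fF^{k-1}$, $\nu=g$ and $\chi(\theta)=\prod_{l\notin J}F((t_l-\theta)/\varepsilon)$.

For (c), a change of variable gives
$$w_k(c)=\frac{\int f(x)F(x)^{k-1}g(c-\varepsilon x)\,dx}{\int f(x)g(c-\varepsilon x)\,dx},\qquad
h(c)=\frac{I-1}{\varepsilon}\cdot\frac{\int f(x)^2F(x)^{I-2}g(c-\varepsilon x)\,dx}{\int f(x)F(x)^{I-1}g(c-\varepsilon x)\,dx}.$$
The numerator of $w_k$ tends to $g/k$ and its denominator to $g$. By dominated convergence this holds uniformly on compact sets, together with first derivatives. Hence $w_k\to1/k$ and $w_k'\to0$. In the same way, $\varepsilon h$ tends to a positive constant.

Finally, let $c\ge0$ and $z=(c+T(P))/s(P)\ge0$. The normal hazard rate is increasing, so
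$$-\partial_c\ln\psi(P,c)=\frac{\Phi'(z)}{\Psi(z)\,s(P)}\ge\frac{\sqrt{2/\pi}}{s(m)}.$$
For small $\varepsilon$ this exceeds $w_k'/w_k$ on $[0,\bar C]$, which completes the proof. ∎
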